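# Accelerated Gradient Dynamics under Quadratic Curvature Decay: Sharp Damping Threshold and Optimal Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the accelerated gradient system with damping $\alpha/t$ for a $C^1$ geodesically convex function that attains its minimum. The rates of Natu, Castera, Fadili and Ochs for this system involve a curvature-dependent threshold and presuppose a bounded trajectory. Their optimality was left open. We determine the exact threshold and the exact sub-critical rate, with no boundedness assumption, for the class of complete manifolds whose sectional curvature is at least $-A/r^2$ at large distance $r$ from a base point, where $A>0$. The threshold is $\delta=2+\sqrt{1+4A}$. For $\alpha\ge\delta$, every trajectory converges to a minimizer and the objective gap is $o(t^{-2})$. For $0<\alpha<\delta$, the gap is $O(t^{-2\alpha/\delta})$. Our main result is a matching example. On one fixed Hadamard surface of the class, and for each $0<\alpha<\delta$, we construct a $C^\infty$ convex function with bounded gradient and Hessian for which a trajectory starts from rest, escapes to infinity, and has a gap asymptotic to a positive multiple of $t^{-2\alpha/\delta}$. Under any slower decay condition on the curvature, no value of $\alpha$ guarantees a polynomial rate with a fixed exponent.

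## 1 Introduction

Consider the problem
$$\min_{x\in\mathcal M} f(x), \tag{1}$$
where $\mathcal M$ is a Riemannian manifold and $f$ is geodesically convex with minimum value $f^\star$. The continuous-time model of Nesterov's method for (1) is
$$\nabla\dot X(t)+\frac{\alpha}{t}\dot X(t)+\operatorname{grad}f(X(t))=0,\qquad X(0)=x_0,\quad \dot X(0)=0, \tag{2}$$
with $\alpha>0$. It is due to Su et al. (2016) in $\mathbb R^n$ and to Alimisis et al. (2020) on manifolds. In $\mathbb R^n$ the critical value of $\alpha$ is $3$.

On a manifold, the analysis requires an upper bound $\zeta$ on the Hessian of half the squared distance to a minimizer, and $3$ is replaced by $\delta=2\zeta+1$. Natu et al. (2023) prove the rate $o(t^{-2})$ and convergence of the trajectory for $\alpha>\delta$, and the rate $O(t^{-2\alpha/\delta})$ for $0<\alpha\le\delta$. To obtain $\zeta$, they assume that the trajectory and the minimizers lie in a set of diameter $D$. If the curvature is at least $K_{\min}<0$, this gives $\zeta=\sqrt{-K_{\min}}\,D\coth(\sqrt{-K_{\min}}\,D)$. They ask whether the exponent $2\alpha/\delta$ is optimal for some class of manifolds with given curvature, and whether $\delta$ is tight.

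We exhibit classes of manifolds for which both answers are positive. They are defined by the condition that the curvature is at least $-A/r^2$ far from a base point. For these classes the Hessian bound is $\zeta=\frac12(1+\sqrt{1+4A})$, which involves no diameter. As $A$ ranges over $(0,\infty)$, the number $\delta=2+\sqrt{1+4A}$ takes every value above $3$. We prove the following.

1. On every complete manifold of the class, the two rates and the convergence statement above hold without any assumption on the trajectory. The rate $o(t^{-2})$ and convergence also hold at the endpoint $\alpha=\delta$ (Theorem 5.1).
2. On a fixed Hadamard surface of the class, the rate $t^{-2\alpha/\delta}$ is attained for every $0<\alpha<\delta$, along an unbounded trajectory, by a $C^\infty$ objective with bounded gradient and Hessian (Theorem 5.2). The threshold and the exponent are therefore optimal for the class, in every dimension $n\ge2$ (Corollary 5.3).
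3. Every decay condition slower than quadratic is satisfied by a Hadamard surface on which no $\alpha$ guarantees boundedness or a fixed polynomial rate (Theorem 5.5).

In particular, the classical choice $\alpha=3$ can lose a power of $t$ for every $A>0$. For $A>15/4$ it can be slower than the gradient flow, which has rate $O(1/t)$ on every Hadamard manifold.

## 2 Related Work

In the Euclidean setting, convergence of trajectories and the rate $o(t^{-2})$ for $\alpha>3$ are due to Attouch et al. (2018) and May (2017). Convergence at $\alpha=3$ was proved by Jang and Ryu (2025); see also Boţ et al. (2025). The sub-critical rate $O(t^{-2\alpha/3})$ is due to Attouch et al. (2019) and Apidopoulos et al. (2018), and the latter show its optimality with the nonsmooth function $|x|$. Morteza (2026a,b) constructs convex functions on $\mathbb R^2$, smooth ones in the second paper, whose trajectories escape along a ray of minimizers for any given $\alpha<3$. These are the closest examples to ours. In Euclidean space such behavior is impossible for $\alpha\ge3$.

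In the Riemannian setting, Hamilton and Moitra (2021) and Criscitiello and Boumal (2022, 2023) prove oracle lower bounds caused by negative curvature. Tight bounds for Lipschitz objectives on hyperbolic space are given by Criscitiello (2026) and Wu et al. (2026). These results concern the number of queries needed on a ball of given radius, whereas ours concern the asymptotic rate of (2) for a fixed objective. Martínez-Rubio and Pokutta (2023) and Zhou (2026) avoid the boundedness assumption by designing methods that remain in a controlled region. We leave (2) unchanged and ask which $\alpha$ work for all objectives and initial points at once.

Quadratic curvature decay is a standard condition in geometry (Lott and Shen, 2000), and the associated Hessian comparison is classical (Greene and Wu, 1979). Our upper bound combines it with the Lyapunov function of Attouch et al. (2019) and Natu et al. (2023). The additional ingredient is an estimate on the distance to the whole solution set, which gives the exact constant. In the lower bound we prescribe a trajectory and then recover a convex function, a familiar strategy in $\mathbb R^n$ (Bolte and Pauwels, 2022; Yang et al., 2026).

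## 3 Preliminaries from Riemannian Geometry

Manifolds are smooth, connected, finite-dimensional and without boundary.

**Geodesic convexity.** A function is geodesically convex if it is convex along every geodesic. If it is also $C^1$, and $\gamma\colon[0,\ell]\to\mathcal M$ is a unit-speed geodesic from $z$ to $x$, then
$$\langle\operatorname{grad}f(x),\ell\gamma'(\ell)\rangle\ge f(x)-f(z). \tag{3}$$
We call a function *regular* if it is $C^\infty$ and geodesically convex, with bounded gradient and Hessian. A regular function is geodesically $L$-smooth for some $L$.

**Hadamard surfaces.** A Hadamard surface is a complete, simply connected surface with curvature $K\le0$. In polar coordinates about a point $o$, its metric is $dr^2+\psi(r,\theta)^2d\theta^2$, where $r=d(o,\cdot)$ and $K=-\psi_{rr}/\psi$. Conversely, any smooth $\psi$ that is convex in $r$ and equals $r$ near the origin defines a Hadamard surface.

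Where $\psi$ does not depend on $\theta$, the Hessian of a function $F$ in the orthonormal frame $e_1=\partial_r$, $e_2=\psi^{-1}\partial_\theta$ has entries
$$\mathcal H_{11}=F_{rr},\qquad \mathcal H_{12}=\frac1\psi\Big(F_{r\theta}-\frac{\psi'}{\psi}F_\theta\Big),\qquad \mathcal H_{22}=\frac{F_{\theta\theta}}{\psi^2}+\frac{\psi'}{\psi}F_r. \tag{4}$$
There the radial acceleration of a curve is $\ddot r-\psi\psi'\dot\theta^2$. The quantity $\psi^2\dot\theta$ is conserved along geodesics and along undamped motion in a radial potential (Clairaut's relation).

**Half-planes.** A complete geodesic divides a Hadamard surface into two open half-planes. Let $\Omega$ be one of them, and let $d_\Omega$ be the signed distance to the geodesic, positive in $\Omega$. This function is smooth and has unit gradient. Its Hessian has eigenvalues $0$ and $\varkappa$, where $\varkappa'+\varkappa^2=-K$ and $\varkappa(0)=0$ along normal geodesics. Hence $0\le\varkappa\le\sup\sqrt{-K}$ in $\Omega$.

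A *ramp* is a smooth convex function $\chi\colon\mathbb R\to[0,\infty)$ that vanishes on $(-\infty,0]$ and has bounded first and second derivatives. If $K$ is bounded, then $\chi(d_\Omega)$ is regular, and it vanishes together with its gradient outside $\Omega$.

## 4 Problem Setting

**Definition 1.** A solution is a curve $X\in C^1[0,\infty)\cap C^2(0,\infty)$ that satisfies (2).

For smooth $f$ there is at most one solution. Indeed, in a chart with Christoffel symbols $\Gamma$,
$$\dot X(t)=-\int_0^t(s/t)^\alpha\big[\Gamma(\dot X,\dot X)+\operatorname{grad}f(X)\big](s)\,ds,$$
so Gronwall's inequality gives uniqueness near $t=0$.

**Assumption 1.** The function $f$ is $C^1$ and geodesically convex, and $S:=\operatorname{argmin}_{\mathcal M}f$ is nonempty.

**Assumption 2.** Let $A>0$. The manifold $\mathcal M$ is complete, and there are $o\in\mathcal M$ and $r_0\ge0$ such that all sectional curvatures at $x$ are at least
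$$-\frac{A}{(d(o,x)-r_0)^2}\qquad\text{whenever } d(o,x)>r_0.$$

**Remark 4.1.** Assumption 2 holds on a complete manifold whose curvature is at least $-A/d(o,x)^2$ outside a compact set. The shift $r_0$ makes it independent of the base point. We need no upper curvature bound and no injectivity of the exponential map.

For $B>0$ put $\zeta(B):=\frac12(1+\sqrt{1+4B})$ and $\delta(B):=2\zeta(B)+1$. We abbreviate
$$\zeta:=\zeta(A)>1,\qquad \delta:=\delta(A)=2+\sqrt{1+4A},\qquad\text{so that } \zeta(\zeta-1)=A.$$
A unit-speed geodesic $\gamma\colon[0,\ell]\to\mathcal M$ is *$B$-admissible* if all sectional curvatures at $\gamma(s)$ are at least $-B/s^2$ for $0<s\le\ell$. The energy of a solution is
$$W(t):=\tfrac12\|\dot X(t)\|^2+f(X(t))-f^\star,\qquad W'(t)=-\frac\alpha t\|\dot X(t)\|^2. \tag{5}$$

Our examples use only the following piece of geometry.

**Definition 2.** A Hadamard surface has a *$\zeta$-sector* if, in polar coordinates about some point $o$, one has $\psi=c_0r^\zeta$ for all $r>r_1$ and all $\theta$ in a nonempty open interval, with constants $c_0,r_1>0$.

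Rounding the corner of $\max(r,r^\zeta)$ gives a smooth convex function $\psi_\zeta$ equal to $r$ on $[0,\frac12]$ and to $r^\zeta$ on $[2,\infty)$. The resulting Hadamard surface $\mathcal M_\zeta$ has a $\zeta$-sector and bounded curvature. It satisfies Assumption 2, since $K=-A/r^2$ for $r\ge2$.

## 5 Main Results

Theorem 5.1 gives the upper bounds, and Theorem 5.2 shows that the threshold and the sub-critical rate cannot be improved. Theorem 5.5 shows that the quadratic order of decay cannot be weakened.

### 5.1 Convergence without a bounded domain

**Theorem 5.1.** *Under Assumptions 1 and 2, let $X$ be a solution of (2).*

1. *If $0<\alpha<\delta$, then $f(X(t))-f^\star=O(t^{-2\alpha/\delta})$ and $d(o,X(t))=O(t^{1-\alpha/\delta})$.*
2. *If $\alpha\ge\delta$, then $f(X(t))-f^\star=o(t^{-2})$ and $X(t)$ converges to a point of $S$.*

*Proof.* Lemma A.2 turns admissibility of the shortest geodesics from a closed set $Z\subset S$ to $X(t)$ into decay of $W$. We apply it three times, with improving constants.

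**Step 1: the energy tends to zero.** Fix $z\in S$ and let $\gamma$ be a shortest geodesic starting at $z$. For $s>2(d(o,z)+r_0)$ we have $d(o,\gamma(s))-r_0\ge s/2$, so the curvature at $\gamma(s)$ is at least $-4A/s^2$. For smaller $s$, the point $\gamma(s)$ lies in a fixed compact set. Thus all these geodesics are $B_z$-admissible for some finite $B_z$. Lemma A.2 with $Z=\{z\}$ gives $W(t)\to0$.

**Step 2: minimizing sequences.** Let $f(x_j)\to f^\star$ and $\ell_j:=d(x_j,S)$. If $(x_j)$ is bounded, then $\ell_j\to0$ by compactness. We claim that
$$d(o,x_j)\to\infty\quad\Longrightarrow\quad d(o,x_j)-\ell_j\to\infty. \tag{6}$$
Fix $R>0$, and let $y_j$ be the point at distance $R$ from $z$ on a shortest geodesic from $z$ to $x_j$. By convexity $f(y_j)\le f(x_j)$. Since $(y_j)$ is bounded, $d(y_j,S)\to0$. Therefore $\ell_j\le d(z,x_j)-R+o(1)$. As $R$ is arbitrary, (6) follows.

**Step 3: the exact constant.** For large $t$, every shortest geodesic from $S$ to $X(t)$ is $A$-admissible. Suppose instead that this fails for geodesics $\gamma_j$ ending at $x_j=X(t_j)$, with $t_j\to\infty$. After passing to a subsequence, either $(x_j)$ is bounded or $d(o,x_j)\to\infty$.

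In the first case the $\gamma_j$ lie in a compact set and their lengths tend to zero. They are then eventually $B$-admissible for any given $B>0$. In the second case, (6) gives, for large $j$,
$$d(o,\gamma_j(s))-r_0\ \ge\ s+\big(d(o,x_j)-\ell_j-r_0\big)\ \ge\ s, \tag{7}$$
so $\gamma_j$ is $A$-admissible. Both cases contradict the choice of $\gamma_j$.

For $\alpha<\delta$, Lemma A.2 with $Z=S$ now gives $W=O(t^{-2\alpha/\delta})$. Integrating $\|\dot X\|\le\sqrt{2W}$ completes the first assertion.

**Step 4: the case $\alpha\ge\delta$.** Here Lemma A.2 shows that $d(X(t),S)$ is bounded. In the argument of Step 3 the lengths $\ell_j$ are therefore bounded, and the last term of (7) can be replaced by $2s$. The shortest geodesics from $S$ to $X(t)$ are thus eventually $A/4$-admissible. Since $\alpha>\delta(A/4)$, Lemma A.2 gives $\int_1^\infty tW\,dt<\infty$. As $W$ is nonincreasing,
$$\tfrac38t^2W(t)\le\int_{t/2}^tsW(s)\,ds\longrightarrow0.$$

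Convergence follows by the usual argument. For any $z\in S$, Lemma A.1 applied to $h=\frac12d(X,z)^2$ gives
$$h'(t)\le t^{-\alpha}|h'(1)|+\zeta(B_z)\,t^{-\alpha}\int_1^ts^\alpha\|\dot X(s)\|^2ds.$$
The right side is integrable on $[1,\infty)$ by Fubini's theorem, because $\alpha>1$ and $\int_1^\infty s\|\dot X\|^2ds<\infty$. Hence $d(X(t),z)$ has a finite limit for every $z\in S$. The trajectory is therefore bounded and has a cluster point $\tilde x$, which lies in $S$. Taking $z=\tilde x$ gives $X(t)\to\tilde x$. ∎

### 5.2 Optimality in the sub-critical case $0<\alpha<\delta$

**Theorem 5.2.** *Let $\zeta>1$ and $\delta=2\zeta+1$. Let $\mathcal M$ be a Hadamard surface with bounded curvature and a $\zeta$-sector about $o$, for example $\mathcal M_\zeta$. Let $0<\alpha<\delta$ and*
$$\frac1\zeta\Big(1-\frac\alpha\delta\Big)<a<1-\frac\alpha\delta. \tag{8}$$
*Then there are a regular function $f$ with $\min f=f(o)=0$, a point $x_0$, and constants $c_1,c_2>0$ such that the solution of (2) satisfies*
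$$\lim_{t\to\infty}t^{2\alpha/\delta}f(X(t))=c_1,\qquad d(o,X(t))=c_2t^a\quad(t\ge1).$$

The construction is suggested by a balance of forces. A particle circling at radius $r$ with speed $v$ in the sector needs the inward force $\zeta v^2/r$. If $f$ is nearly linear along rays from $o$, then $f\approx\zeta v^2$ and $W\approx\delta v^2/2$, so (5) becomes $W'\approx-(2\alpha/\delta)W/t$. We must maintain this balance for all time with a single convex function, and reach it from rest.

*Proof.* After a rescaling (Step 1), we prescribe an outward spiral (Step 2) and construct a convex function for which it solves the differential equation (Step 3). We then follow the solution backward in time. A second convex function deflects it onto a geodesic through $o$ (Step 4), and a third brings it to rest at $t=0$ (Step 5).

**Step 1: parameters and scaling.** Set
$$p=\frac{2\alpha}\delta,\qquad \nu=1-\frac p2-a,\qquad b=\frac{\nu}{\zeta-1},\qquad \sigma=\min\Big(\frac15,\zeta-1\Big),\qquad \mu=\sigma b.$$
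By (8) we have $0<\mu\le\nu<1$, $0<b<a$ and $a\zeta+p/2>1$. Note also that $\alpha/p-\frac12=\zeta$. For $t\ge\frac12$ define
$$v(t)=t^{-p/2}\sqrt{1+t^{-\mu}},\qquad \phi(t)=\int_1^ts^{-a\zeta}v(s)\,ds,\qquad \Phi=\lim_{t\to\infty}\phi(t)<\infty.$$

We may take the angular interval of the sector to be $(-\theta_0,\theta_0)$ with $\theta_0<\pi/4$. Multiplying both the metric and the objective by $\Lambda^{-2}$ leaves (2) unchanged, so it suffices to treat a rescaled metric. Write $r$ for the rescaled distance to $o$, and use $\phi=\Phi\theta/\theta_0$ as angular coordinate. The sector and its metric become
$$\Sigma=\{r>r_\varepsilon,\ |\phi|<\Phi\},\qquad dr^2+\varepsilon^{-2}r^{2\zeta}d\phi^2, \tag{9}$$
where $\varepsilon=\Phi/(c_0\theta_0\Lambda^{\zeta-1})$ and $r_\varepsilon=r_1/\Lambda$. Both tend to zero as $\Lambda\to\infty$. We will take $\varepsilon$ sufficiently small. The letter $c$ denotes positive constants independent of $\varepsilon$.

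**Step 2: the spiral.** Let $X(t)$ have coordinates $(t^a,\phi(t))$ for $t\ge1$. Then
$$\|\dot X\|^2=\varepsilon^{-2}v^2+a^2t^{-p-2\nu}.$$
We look for a function $F$ such that
$$\nabla\dot X+\frac\alpha t\dot X+\varepsilon^{-2}\operatorname{grad}F(X)=0\qquad(t\ge1). \tag{10}$$
Since $\dot X$ and $\partial_r$ are linearly independent, it is enough to test (10) against these two vectors. The first test is the energy identity and the second is the radial equation. They hold if
$$F(X(t))=U(t),\qquad (rF_r)(X(t))=N(t), \tag{11}$$
where
$$\begin{aligned}
U&:=\varepsilon^2\Big(\int_t^\infty\frac\alpha s\|\dot X\|^2ds-\frac12\|\dot X\|^2\Big)\\
&\phantom{:}=t^{-p}\Big[\zeta+\Big(\frac{\alpha}{p+\mu}-\frac12\Big)t^{-\mu}+\varepsilon^2a^2\Big(\frac\alpha{p+2\nu}-\frac12\Big)t^{-2\nu}\Big],\\
N&:=\zeta v^2-\varepsilon^2r\Big(\ddot r+\frac\alpha t\dot r\Big)
=t^{-p}\Big[\zeta+\zeta t^{-\mu}-\varepsilon^2a(a-1+\alpha)t^{-2\nu}\Big].
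\end{aligned}$$
We use the explicit formulas to define $U$ and $N$ for all $t\ge\frac12$.

Call a function of $(t,\varepsilon)$ a *unit* if it has the form $g(t^{-\mu},\varepsilon^2t^{\mu-2\nu})$, with $g$ smooth and positive near the compact set $[0,2^\mu]\times\{0\}$. The logarithm of a unit and its first two derivatives with respect to $\log t$ are bounded, uniformly for $t\ge\frac12$ and small $\varepsilon$. Since $\zeta>2^{\mu-1}$ and $\alpha/p>\alpha/(p+\mu)$, the formulas give
$$U=t^{-p}\cdot\text{unit},\qquad N-U=t^{-p-\mu}\cdot\text{unit}. \tag{12}$$

**Step 3: the convex function.** Let $\Psi(y)=0$ for $y\le1$, and for $y>1$ let
$$\Psi(y)=ye^{-q},\qquad q=\frac1{y^\sigma-1}. \tag{13}$$
By Lemma B.1, $y\Psi'/\Psi=1+\sigma(q+q^2)$. We take
$$F(r,\phi)=C(\phi)\,\Psi\big(r/\rho(\phi)\big) \tag{14}$$
and choose the two functions $C$ and $\rho$ to satisfy the two conditions (11).

By (12), $N/U=1+\sigma t^{-\mu}m$ for a unit $m$. The positive solution of $q+q^2=t^{-\mu}m$ is
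$$q=\frac{2t^{-\mu}m}{1+\sqrt{1+4t^{-\mu}m}}=t^{-\mu}\cdot\text{unit}.$$
The corresponding value of $y$ is $y(t)=(1+1/q)^{1/\sigma}=t^b\cdot\text{unit}$. Thus (11) holds if we set
$$\rho(\phi(t))=\frac{t^a}{y(t)}=t^{a-b}\cdot\text{unit},\qquad C(\phi(t))=\frac{U(t)}{\Psi(y(t))}=t^{-p-b}\cdot\text{unit}.$$
Moreover $(1-\zeta)(a-b)=1-a\zeta-p/2$, so $t\dot\phi=\rho^{1-\zeta}\cdot\text{unit}$. Hence $\partial_\phi=\text{unit}\cdot\rho^{\zeta-1}\,t\partial_t$, and we obtain
$$C\le c,\qquad \rho\ge\frac1c,\qquad |\partial_\phi^j\log C|+|\partial_\phi^j\log\rho|\le c\,\rho^{\,j(\zeta-1)}\quad(j=1,2). \tag{15}$$

So far $C$ and $\rho$ are defined on $[\phi(\frac12),\Phi)$. Fix $\phi_1>0$ with $2\phi_1<\min(\Phi,-\phi(\frac12))$, and keep these functions on $[-\phi_1,\Phi)$. On $(-\Phi,-2\phi_1]$ use $C=1$ and $\rho=(\Phi+\phi)^{-1/(\zeta-1)}$. In between, interpolate the logarithms with a fixed smooth cutoff. Then (15) holds on all of $(-\Phi,\Phi)$, and $\rho\to\infty$ at both ends.

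For small $\varepsilon$, the set $\{r\ge\rho(\phi)\}$ is closed in $\mathcal M$ and contained in $\Sigma$. So (14), extended by zero, is $C^\infty$ on $\mathcal M$. By Lemma B.2 it is regular, and by construction (10) holds.

**Step 4: deflection onto a geodesic through $o$.** In the coordinate $\vartheta=\phi/\varepsilon$, the metric (9) is $dr^2+r^{2\zeta}d\vartheta^2$. As $\varepsilon\to0$, the sector exhausts $(0,\infty)\times\mathbb R$, and $F$ converges in $C^2$ on compact sets to
$$V(r)=C_0\Psi(r/\rho_0).$$
Here $C_0>0$ and $\rho_0\in(0,1)$ are the values of $C$ and $\rho$ at $\phi=\varepsilon=0$. The spiral starts at $x_1=(1,0)$, with $\varepsilon\dot X(1)=\varepsilon ae_1+\sqrt2\,e_2$.

For $\lambda$ near $\pi/4$, consider the geodesic through $x_1$ with unit normal $n_\lambda=\cos\lambda\,e_1-\sin\lambda\,e_2$. By Clairaut's relation it is a graph $r=R_\lambda(\vartheta)$, with
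$$R_\lambda^\zeta\ge\cos\lambda,\qquad |R_\lambda'|=\frac{R_\lambda^\zeta\sqrt{R_\lambda^{2\zeta}-\cos^2\lambda}}{\cos\lambda}.$$
The graph lies over a bounded interval $J_\lambda$ and tends to infinity at both ends. Also $R'_\lambda\ge\tan\lambda$ for $\vartheta\ge0$. For small $\varepsilon$, the set
$$\Omega_\lambda=\{\vartheta\in J_\lambda,\ r>R_\lambda(\vartheta)\}$$
is therefore a half-plane of $\mathcal M$ with closure in $\Sigma$.

With the ramp $\chi(s)=\Psi(1+s)$ and a parameter $\eta>0$, put
$$G=\chi(d_{\Omega_\lambda}/\eta).$$
This function is regular. In the coordinates $(r,\vartheta)$ it does not depend on $\varepsilon$, because shortest paths from points of $\Omega_\lambda$ to its boundary stay in $\overline{\Omega}_\lambda$.

The spiral never enters $\Omega_\lambda$. Indeed, while $t\ge1$ and $\vartheta\in J_\lambda$, we have $t=1+O(\varepsilon)$ and $dr/d\vartheta=O(\varepsilon)<\tan\lambda$. So (10) remains true with $F+G$ in place of $F$.

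Continue this solution backward and write $Y(\tau)=X(1-\varepsilon\tau)$. Then
$$\nabla Y'=\frac{\alpha\varepsilon}{1-\varepsilon\tau}Y'-\operatorname{grad}(F+G),\qquad Y(0)=x_1,\quad Y'(0)=-\varepsilon ae_1-\sqrt2\,e_2. \tag{16}$$
We choose first an interval of values of $\lambda$, then $\eta$, and then $\varepsilon$.

*(a) An ideal reflection.* The reflection of $-\sqrt2\,e_2$ in the line $n_\lambda^\perp$ is
$$w_\lambda=-\sqrt2\,(\sin2\lambda\,e_1+\cos2\lambda\,e_2).$$
Let $\bar Y_\lambda$ solve $\nabla\bar Y'=-\operatorname{grad}V$ with initial data $(x_1,w_\lambda)$. Along it, $r^{2\zeta}\vartheta'=-\sqrt2\cos2\lambda$. For $\lambda=\pi/4$, it falls along $\vartheta=0$ with $r'\le-\sqrt2$, and reaches $r=\rho_0/2$ at some time $T>0$. By continuity there are $\lambda_-<\pi/4<\lambda_+$ such that the curves $\bar Y_\lambda$, $\lambda\in[\lambda_-,\lambda_+]$, have the following properties.

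- (P1) On $[0,T]$, $\vartheta\in J_\lambda$ and $r-R_\lambda(\vartheta)$ has negative derivative.
- (P2) $r(T)<\rho_0$ and $r'(T)<-1$.
- (P3) $\vartheta'(T)<0$ for $\lambda=\lambda_-$, and $\vartheta'(T)>0$ for $\lambda=\lambda_+$.

*(b) Choice of $\eta$.* Consider (16) with $\varepsilon=0$ and $F=V$. In normal coordinates at $x_1$, consider the curves $s\mapsto Y(\eta s)/\eta$. As $\eta\to0$, the Christoffel term and the force from $V$ in their equation are $O(\eta)$. So they converge in $C^1$ on bounded intervals, uniformly in $\lambda$, to the solution of
$$z''=-\chi'(\langle z,n_\lambda\rangle)\,n_\lambda,\qquad z(0)=0,\quad z'(0)=-\sqrt2\,e_2.$$
The component of $z'$ orthogonal to $n_\lambda$ is constant. The component $\langle z,n_\lambda\rangle$ starts with velocity $\sqrt2\sin\lambda>0$ and moves in the potential $\chi$. Since $\chi$ is unbounded and $\chi'>0$ on $(0,\infty)$, this component returns to zero with reversed velocity, in a time bounded uniformly in $\lambda$. Hence there is $s_0$ with $\langle z(s_0),n_\lambda\rangle<0$ and $z'(s_0)=w_\lambda$ for all $\lambda\in[\lambda_-,\lambda_+]$.

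For small $\eta$ it follows that $Y(\eta s_0)\notin\overline\Omega_\lambda$, and that $(Y,Y')(\eta s_0)$ is as close as we like to $(x_1,w_\lambda)$. The motion in the potential $V$ from this state is $C^1$-close to $\bar Y_\lambda$ on $[\eta s_0,T]$. By (P1) it stays outside $\overline\Omega_\lambda$, so it coincides with $Y$. We fix $\eta$ so small that the curves $Y$ satisfy (P2), (P3) and $Y(T)\notin\overline\Omega_\lambda$.

*(c) Choice of $\varepsilon$ and $\lambda$.* By continuous dependence, these three conditions persist for (16) when $\varepsilon$ is small, uniformly in $\lambda$. For small $\varepsilon$, (P2) also puts $Y(T)$ outside the support of $F$. By (P3) and the intermediate value theorem, some $\lambda\in[\lambda_-,\lambda_+]$ gives $\vartheta'(T)=0$. We take this $\lambda$.

At time $1-\varepsilon T$, the curve $X$ now moves radially outward with speed greater than $1/\varepsilon$, at distance less than $1$ from $o$. Let $\gamma\colon\mathbb R\to\mathcal M$ be the corresponding unit-speed geodesic, oriented with this motion and with $\gamma(0)=o$.

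The supports of $F$ and $G$ lie in $\Sigma$, and each is the region above a graph over the angle. Thus $F+G$ and its gradient vanish on the whole part of $\gamma$ behind $X(1-\varepsilon T)$. Going further back in time, $X$ follows $\gamma$ with speed proportional to $t^{-\alpha}$, which remains greater than $1/\varepsilon$. For small $\varepsilon$, it therefore passes through $o$ at a time $t_0\ge1-\varepsilon(T+1)>0$, with some speed $v_0>0$. We now fix $\varepsilon$.

**Step 5: starting from rest.** Choose a smooth nonincreasing function $g\colon[0,t_0]\to[0,\infty)$ that is constant near $0$, vanishes near $t_0$, and satisfies $\int_0^{t_0}\tau^\alpha g(\tau)\,d\tau=t_0^\alpha v_0$. Define $s$ on $[0,t_0]$ by
$$\dot s(t)=t^{-\alpha}\int_0^t\tau^\alpha g(\tau)\,d\tau,\qquad s(t_0)=0.$$
Then $\dot s(0)=0$, $\dot s>0$ on $(0,t_0]$, $\dot s(t_0)=v_0$, and $\ddot s+\frac\alpha t\dot s=g$.

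Define $\chi_0$ by $\chi_0(0)=0$ and $\chi_0'(-s(t))=g(t)$, extending $\chi_0'$ by $0$ to the left and by $g(0)$ to the right. This derivative is nondecreasing, and it is smooth because $g$ is constant near both endpoints. So $\chi_0$ is a ramp.

Let $\Omega$ be the half-plane that contains $\gamma((-\infty,0))$ and is bounded by the geodesic orthogonal to $\gamma$ at $o$. Then $d_\Omega(\gamma(s))=-s$ and $\operatorname{grad}d_\Omega=-\gamma'$ along $\gamma$. Since $\Sigma$ has opening angle less than $\pi/2$, it is disjoint from $\Omega$. Hence $X(t)\notin\Omega$ for $t\ge t_0$. Finally, set
$$f=\varepsilon^{-2}(F+G)+\chi_0(d_\Omega),\qquad X(t)=\gamma(s(t))\quad(0\le t\le t_0).$$
The function $f$ is regular and nonnegative, and $f(o)=0$. The curve $X$ solves the differential equation on each piece, and positions and velocities match at the junctions. It is therefore the solution of (2) with $x_0=\gamma(s(0))$. For $t\ge1$ we have $d(o,X(t))=t^a$ and $f(X(t))=\varepsilon^{-2}U(t)$, where $t^pU(t)\to\zeta$. Undoing the rescaling changes only the constants. ∎

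**Corollary 5.3.** *Fix $A>0$, $\alpha>0$ and $n\ge2$, and consider all solutions of (2) on $n$-dimensional manifolds under Assumptions 1 and 2. Each of the following is equivalent to $\alpha\ge2+\sqrt{1+4A}$:*

1. *all solutions are bounded;*
2. *all solutions converge to a minimizer;*
3. *all solutions satisfy $f(X(t))-f^\star=O(t^{-2})$;*
4. *all solutions satisfy $f(X(t))-f^\star=o(t^{-2})$.*

*For smaller $\alpha$, the bound $O(t^{-2\alpha/\delta})$ cannot be replaced by $o(t^{-2\alpha/\delta})$, and the escape exponent $1-\alpha/\delta$ cannot be lowered. The same statements hold if only regular objectives are allowed.*

*Proof.* For $n=2$, combine Theorem 5.1 with Theorem 5.2 on $\mathcal M_\zeta$. For $n>2$, take the product of $\mathcal M_\zeta$ with a flat $(n-2)$-torus and let $f$ depend on the first factor only. The product satisfies Assumption 2 with $r_0$ equal to $2$ plus the diameter of the torus. ∎

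**Phase transition.** The exponent $2\alpha/\delta$ and its transition at $\alpha=\delta$, obtained by Natu et al. (2023) as an upper estimate, thus describe the true worst case on $\mathcal M_\zeta$. The critical damping $2\zeta+1$ can be arbitrarily large, although the curvature of $\mathcal M_\zeta$ tends to zero at infinity.

**Remark 5.4 (bounded trajectories).** Escape is necessary in Theorem 5.2. Along a bounded solution, Step 3 of the proof of Theorem 5.1 works for every $B>0$, so the asymptotic rate is strictly better than $t^{-2\alpha/\delta}$. For the same reason, we do not claim that the diameter-based value of $\delta$ in Natu et al. (2023) is sharp.

Boundedness does not, however, give a better uniform estimate. Given $T>0$, add $\Psi(1+d(o,\cdot)-R)$ to the objective of Theorem 5.2, where $R\ge1$ exceeds $\max_{[0,T]}d(o,X)$. The new objective is regular, with derivative bounds independent of $T$. Its sublevel sets are compact, so its solution is bounded by (5). This solution agrees with the original one on $[0,T]$.

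### 5.3 Curvature that decays more slowly

**Theorem 5.5.** *Let $\kappa\colon[0,\infty)\to(0,\infty)$ satisfy $r^2\kappa(r)\to\infty$. There is a Hadamard surface with bounded curvature and $K(x)\ge-\kappa(d(o,x))$ that has the following property. For all $\alpha>0$ and $\beta>0$, there are a regular function $f$ with a minimizer and a solution of (2) such that*
$$d(o,X(t))\to\infty\qquad\text{and}\qquad t^\beta\big(f(X(t))-f^\star\big)\to\infty.$$

*Proof.* For each integer $j\ge2$, let $\psi_j$ be the function of Section 4 with exponent $j$, and let $A_j=\sup_{r>0}r^2\psi_j''/\psi_j<\infty$. Choose $R_j\to\infty$ such that $A_j/r^2\le\min(1,\kappa(r))$ for $r\ge R_j/2$. Put $\tilde\psi_j(r)=R_j\psi_j(r/R_j)$, which equals $r$ for $r\le R_j/2$.

Take smooth functions $b_j\colon\mathbb S^1\to[0,1]$ with disjoint supports, each equal to $1$ on some open interval, and set
$$\psi(r,\theta)=r+\sum_{j\ge2}b_j(\theta)\big(\tilde\psi_j(r)-r\big).$$
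Only finitely many terms are nonzero on a bounded range of $r$. So $\psi$ is smooth, convex in $r$, and equal to $r$ near the origin. Where $b_j>0$,
$$0\le\frac{\psi_{rr}}\psi\le\frac{\tilde\psi_j''}{\tilde\psi_j}\le\min(1,\kappa(r)),$$
and where all $b_j$ vanish, $\psi_{rr}=0$. The resulting Hadamard surface has the required curvature bounds and a $j$-sector for every $j\ge2$. Apply Theorem 5.2 with $\zeta=j$ so large that $2\alpha/(2j+1)<\min(2,\beta)$. ∎

## 6 Conclusion

For complete manifolds with curvature at least $-A/r^2$ at infinity, $2+\sqrt{1+4A}$ is the exact damping threshold for boundedness, convergence and acceleration of (2). Below it, the rate $t^{-2\alpha/\delta}$ is attained by a smooth objective on a fixed surface. No weaker order of curvature decay guarantees a finite threshold.

Some questions remain. In dimension $n\ge3$ our examples have a torus factor, and we do not know whether Hadamard manifolds of that dimension satisfying Assumption 2 require the same threshold. Our objective depends on $\alpha$, and we prove slow convergence from one initial point only. Finally, all our results are in continuous time. It would be interesting to know whether discretizations of (2) have the same threshold.

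# Appendices

## A Supplementaries for Theorem 5.1

Let $\mathcal M$ be complete, let Assumption 1 hold, and let $X$ solve (2). Let $Z\subset S$ be nonempty and closed, and let $B>0$ and $t_*\ge0$. Assume that for $t>t_*$ every shortest geodesic from $Z$ to $X(t)$ is $B$-admissible. Put $\ell(t)=d(X(t),Z)$ and $h=\ell^2/2$.

### A.1 Derivatives of $h$

The function $h$ need not be differentiable, so we use upper support functions as in Calabi (1958).

**Lemma A.1.** *On $(t_*,\infty)$, the function $h$ is locally semiconcave, its right derivative satisfies $|h'|\le\ell\|\dot X\|$, and in the sense of measures*
$$h''+\frac\alpha th'\le\zeta(B)\|\dot X\|^2-\big(f(X)-f^\star\big). \tag{17}$$

*Proof.* Fix $t$ and let $x=X(t)$. Suppose first that $\ell>0$, and let $\gamma\colon[0,\ell]\to\mathcal M$ be a shortest geodesic from $Z$ to $x$. Extend each small $\xi\in T_x\mathcal M$ to a parallel field $\xi(s)$ along $\gamma$. With $w(s)=(s/\ell)^{\zeta(B)}$, define a smooth function $u$ near $x$ by
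$$u(\operatorname{Exp}_x\xi)=\frac\ell2\int_0^\ell\big\|\partial_s\operatorname{Exp}_{\gamma(s)}\big(w(s)\xi(s)\big)\big\|^2ds.$$
By the Cauchy–Schwarz inequality, $u\ge\frac12d(\cdot,Z)^2$, with equality at $x$. The first and second variation formulas give $\operatorname{grad}u(x)=\ell\gamma'(\ell)$ and
$$\operatorname{Hess}u(x)[\xi,\xi]\le\ell\|\xi\|^2\int_0^\ell\Big(w'^2+\frac B{s^2}w^2\Big)ds=\frac{\zeta(B)^2+B}{2\zeta(B)-1}\|\xi\|^2=\zeta(B)\|\xi\|^2.$$
If $\ell=0$, take $u=\frac12d(\cdot,x)^2$. At $x$ its gradient vanishes and its Hessian is the identity.

In both cases, $u\circ X$ touches $h$ from above at $t$. By (2) and (3), it satisfies (17) at that time. In particular, the second derivatives of these support functions are locally bounded above, so $h$ is locally semiconcave. The singular part of $h''$ is therefore nonpositive. At almost every $t$, the function $h$ has a second-order expansion, with $h'=(u\circ X)'$ and $h''\le(u\circ X)''$. This proves (17). The bound on $h'$ holds because $d(\cdot,Z)$ is $1$-Lipschitz. ∎

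### A.2 Energy estimate

**Lemma A.2.** *With $p=\min(2,2\alpha/\delta(B))$, we have $W=O(t^{-p})$ and $h=O(t^{2-p})$. If $\alpha>\delta(B)$, then also $\int_1^\infty tW\,dt<\infty$.*

*Proof.* Since $\alpha\ge p\,\delta(B)/2>3p/2$ and $p\le2$, we have $\alpha+1>2p$. The Lyapunov function of Attouch et al. (2019) and Natu et al. (2023), written in terms of $h$, is
$$E=t^pW+pt^{p-1}h'+p(\alpha+1-p)t^{p-2}h.$$
By (5) and (17), in the sense of measures,
$$\begin{aligned}
E'&=pt^{p-1}\Big(W+h''+\frac\alpha th'\Big)-\alpha t^{p-1}\|\dot X\|^2-p(2-p)(\alpha+1-p)t^{p-3}h\\
&\le-\Big(\alpha-\frac{p\,\delta(B)}2\Big)t^{p-1}\|\dot X\|^2\le0.
\end{aligned}\tag{18}$$
On the other hand,
$$E\ge t^p\big(f(X)-f^\star\big)+\frac{t^{p-2}}2\Big[\big(t\|\dot X\|-p\ell\big)^2+p(\alpha+1-2p)\ell^2\Big].$$
Hence $t^pW$ and $t^{p-2}h$ are bounded for large $t$.

If $\alpha>\delta(B)$, then $p=2$ and (18) gives $\int_1^\infty t\|\dot X\|^2dt<\infty$. Integrating $(t^2W)'=2tW-\alpha t\|\dot X\|^2$ proves the last claim. ∎

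## B Supplementaries for Theorem 5.2

### B.1 The radial profile

**Lemma B.1.** *Let $0<\sigma\le\frac15$, let $\Psi$ be given by (13), and put $P=y\Psi'$ and $Q=y^2\Psi''$. Then $s\mapsto\Psi(1+s)$ is a ramp, and for $y>1$,*
$$P=\big(1+\sigma(q+q^2)\big)\Psi\ge\Psi,\qquad Q\ge\frac\sigma2y^{-\sigma}P,\qquad P+Q\le cy.$$

*Proof.* All derivatives of $\Psi$ tend to zero as $y\downarrow1$, so $\Psi$ is smooth. Put $k=1+\sigma(q+q^2)$. From $yq'=-\sigma(q+q^2)$ we get
$$P=k\Psi,\qquad Q=yP'-P=(k-1)\big(k-\sigma(1+2q)\big)\Psi.$$
Now $k-2\sigma(1+2q)=1+\sigma(q^2-3q-2)\ge1-\frac{17}4\sigma>0$. Therefore
$$Q\ge\tfrac12(k-1)P\ge\tfrac\sigma2qP\ge\tfrac\sigma2y^{-\sigma}P.$$
Finally, $P+Q\le k^2\Psi=k^2e^{-q}y\le cy$. These bounds also give the ramp property. ∎

### B.2 Convexity of $F$

**Lemma B.2.** *Let $\sigma=\min(\frac15,\zeta-1)$, and let the smooth positive functions $C,\rho$ satisfy (15) with a constant independent of $\varepsilon$. For all sufficiently small $\varepsilon$, the function (14) has bounded gradient and bounded, positive semidefinite Hessian in the metric (9).*

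*Proof.* It suffices to consider points with $y=r/\rho>1$. Write $\rho_1=\rho'/\rho$. Differentiating (14) gives $rF_r=CP$, $r^2F_{rr}=CQ$, and
$$F_\phi=C'\Psi-C\rho_1P,\qquad rF_{r\phi}=C'P-C\rho_1(P+Q),$$
$$F_{\phi\phi}=C''\Psi-2C'\rho_1P-C\rho_1'P+C\rho_1^2(P+Q).$$
Put $\omega=\varepsilon y^{1-\zeta}\le\varepsilon$ and $\omega_1=\varepsilon r^{1-\zeta}\rho_1$. By (15), $\omega_1=O(\omega)$. Here and below, the implied constants do not depend on $\varepsilon$ or on the point.

Use (4) with $\psi=\varepsilon^{-1}r^\zeta$, together with (15) and $\Psi\le P$. This yields
$$\frac{r^2}C\mathcal H_{11}=Q,\qquad \frac{r^2}C\mathcal H_{12}=-\omega_1Q+O(\omega)P,\qquad \frac{r^2}C\mathcal H_{22}=\omega_1^2Q+\big(\zeta+O(\omega^2)\big)P.$$
For $\xi=\xi_1e_1+\xi_2e_2$, set $\xi_0=\xi_1-\omega_1\xi_2$. Then
$$\frac{r^2}{CP}\operatorname{Hess}F[\xi,\xi]=\frac QP\,\xi_0^2+O(\omega)\,\xi_0\xi_2+\big(\zeta+O(\omega^2)\big)\xi_2^2.$$
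Since $\sigma\le2\zeta-2$, Lemma B.1 gives $Q/P\ge\frac\sigma2\varepsilon^{-2}\omega^2$. For small $\varepsilon$, the right side is therefore at least
$$\frac\sigma{2\varepsilon^2}(\omega\xi_0)^2-c\,|\omega\xi_0|\,|\xi_2|+\xi_2^2,$$
which is nonnegative once $c^2\varepsilon^2\le2\sigma$.

The same formulas and $P+Q\le cy$ give $\|\operatorname{grad}F\|\le cC/\rho$ and $\|\operatorname{Hess}F\|\le cC/\rho^2$. Both are bounded by (15). ∎
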